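# A short proof of strong convergence for a split variational inequality method without co-coerciveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Izuchukwu, Mebawondu and Mewomo introduced a projection and contraction method for the split variational inequality problem in real Hilbert spaces. Their theorem gives strong convergence to the minimum-norm solution when the two operators are monotone and Lipschitz continuous, a solution exists, the stepsizes and relaxation parameters lie in prescribed ranges, and the anchoring parameters tend to zero and have divergent sum. We give a short, self-contained proof under the same hypotheses. A single inequality produces the limit, shows that the convergence is strong, and shows that the limit has minimum norm. The proof needs no preliminary bound on the iterates, no convexity of the solution set, and none of the lemmas of Minty, Maingé, or Saejung and Yotkaew.

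**Mathematics Subject Classification.** 47H05, 47J20, 47J25, 49J40.

**Keywords.** Split variational inequality, projection and contraction method, Halpern iteration, minimum-norm solution.

## 1. Introduction

Given an operator $F$ on a real Hilbert space $H$ and a nonempty closed convex set $K\subset H$, the variational inequality problem asks for a point of

$$VI(F,K):=\{q\in K:\ \langle Fq,c-q\rangle\ge 0\ \ \forall c\in K\}.$$

Censor, Gibali and Reich [4] coupled two such problems through a bounded linear operator $T:H_1\to H_2$. Their Split Variational Inequality Problem (SVIP) asks for a point of

$$\Gamma:=\{q\in VI(A,C):\ Tq\in VI(f,Q)\},\tag{1.1}$$

where $A$ and $C$ are given in $H_1$, and $f$ and $Q$ in $H_2$. Their method converges weakly when $\Gamma\neq\emptyset$, the operators $A$ and $f$ are co-coercive, and the stepsizes are suitably small.

Izuchukwu, Mebawondu and Mewomo [8] weakened co-coerciveness to monotonicity and Lipschitz continuity. Their method, recalled as Algorithm 3.2, takes in each space a projection and contraction step of the kind developed by He [7], Solodov and Tseng [12] and Sun [13]. It then moves toward the origin with a weight $\alpha_n$, as in Halpern's iteration [6]. Their main result [8, Theorem 4.3] states that, under Assumption 3.1 below, the iterates converge strongly to the minimum-norm point of $\Gamma$ whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

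The proof in [8] first shows that the iterates are bounded. It then identifies weak cluster points by Minty's lemma. Finally it takes $p=P_\Gamma0$, which presupposes that $\Gamma$ is closed and convex, and verifies the hypothesis of a lemma of Saejung and Yotkaew [11]. This requires a chain of limits along every subsequence on which $\|x_n-p\|$ asymptotically fails to decrease. That lemma takes the place of the two-case argument of Maingé [10].

General theorems on Halpern's iteration offer another route. The shortest proof of this kind known to us is that of Khatibzadeh and Mohebbi [9, Theorem 2.3], for demiclosed, strongly quasi-nonexpansive sequences of mappings. It also uses convexity of the solution set, a preliminary bound, and the lemma of [11], and its hypotheses would still have to be verified for the present method. The recent analysis of Barros, Guigues, Behling and Santos [1] is set in $\mathbb R^n$ and has a subsequence lemma of its own.

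The purpose of this paper is to prove the full theorem of [8] without these tools. We find a quantity $\ell\ge0$, independent of $q$, such that the iterates satisfy

$$\limsup_{n\to\infty}\|x_n-q\|^2\le\|q\|^2-\ell\qquad\forall q\in\Gamma.\tag{1.2}$$

From the definition of $\ell$ we obtain a point $p\in\Gamma$ with $\|p\|^2\le\ell$. Then (1.2) shows both that $x_n\to p$ and that no solution has smaller norm.

Two known devices lead to (1.2). The first is the exact expansion (2.3) of the anchoring step, followed by lower semicontinuity of the norm. Its metric form is used in [9], where the decrease gained in each step is discarded from the recursion. The second is to keep that decrease, divide it by $\alpha_n$, and pass to an extremal subsequence. We recall this device from work on split feasibility and split fixed point problems (see [14, 16]). In the form known to us, it is combined with an inner product involving the intended limit and with a prior bound on the iterates. Our contribution is to combine the two devices. This produces a nonnegative quantity that involves no solution and controls both the size of the current point and its residuals, so the preparatory steps can be dropped.

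Section 2 collects the elementary facts that we use, and Section 3 recalls the method. The proof is in Section 4. Section 5 gives an example with unbounded stepsizes, a case that our proof covers without further argument.

## 2. Preliminaries

An operator $F:H\to H$ is *monotone* if $\langle Fx-Fx',x-x'\rangle\ge0$ for all $x,x'\in H$. It is *$\kappa$-Lipschitz continuous* if $\|Fx-Fx'\|\le\kappa\|x-x'\|$ for all $x,x'\in H$.

We write $\rightharpoonup$ for weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, the norm is weakly lower semicontinuous, and bounded linear operators preserve weak convergence (see [2]).

For a nonempty closed convex set $K$, the metric projection $P_Kx$ is the unique $y\in K$ with $\langle x-y,y-c\rangle\ge0$ for all $c\in K$. This gives

$$q\in VI(F,K)\iff q=P_K(q-Fq).\tag{2.1}$$

Adding two instances of the same characterization gives

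$$\langle (x-P_Kx)-(x'-P_Kx'),\,P_Kx-P_Kx'\rangle\ge0\qquad\forall x,x'\in H.\tag{2.2}$$

Expanding both sides shows that, for $t,q\in H$ and $\alpha\in\mathbb R$,

$$\|(1-\alpha)t-q\|^2=(1-\alpha)\|t-q\|^2+\alpha\|q\|^2-\alpha(1-\alpha)\|t\|^2.\tag{2.3}$$

We need one standard fact about real sequences (compare Xu [15]).

**Lemma 2.1.** *Let $\{\alpha_n\}\subset(0,1)$ satisfy $\sum\alpha_n=\infty$. If real sequences $\{s_n\}$ and $\{c_n\}$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nc_n$ for all $n$, then $\limsup s_n\le\limsup c_n$ in $[-\infty,\infty]$.*

*Proof.* Let $c>\limsup c_n$ be real, and choose $N$ with $c_n\le c$ for $n\ge N$. For such $n$ we have $s_{n+1}-c\le(1-\alpha_n)(s_n-c)$. Hence $s_{n+1}-c\le(s_N-c)\prod_{j=N}^n(1-\alpha_j)\to0$, and so $\limsup s_n\le c$. □

## 3. The method

The following assumptions and algorithm are those of [8].

**Assumption 3.1.**

(a) $H_1,H_2$ are real Hilbert spaces, and $C\subset H_1$, $Q\subset H_2$ are nonempty, closed and convex.

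(b) $A:H_1\to H_1$ is monotone and $L_1$-Lipschitz continuous, and $f:H_2\to H_2$ is monotone and $L_2$-Lipschitz continuous.

(c) $T:H_1\to H_2$ is linear and bounded, and the set $\Gamma$ in (1.1) is nonempty.

(d) There is $a>0$ such that $\alpha_n\in(0,1)$ and $a<\theta_n<1-\alpha_n$ for all $n$.

**Algorithm 3.2.** Fix $\epsilon>0$, $\tau\ge0$, $\lambda\in(0,1/L_1)$, $\mu\in(0,1/L_2)$ and $x_1\in H_1$. For $n\ge1$, perform the following steps.

**Step 1.** Put

$$y_n=P_Q(Tx_n-\mu fTx_n),\qquad r_n=Tx_n-y_n-\mu(fTx_n-fy_n),\qquad z_n=Tx_n-\beta_nr_n.$$

Here $\beta_n=\langle Tx_n-y_n,r_n\rangle/\|r_n\|^2$, with $\beta_n=0$ if $r_n=0$.

**Step 2.** Put $v_n=x_n+\tau_nT^*(z_n-Tx_n)$. Here $\tau_n=\tau$ if $z_n=Tx_n$, and otherwise

$$\epsilon<\tau_n<\frac{\|Tx_n-z_n\|^2}{\|T^*(Tx_n-z_n)\|^2}-\epsilon.$$

**Step 3.** Put

$$u_n=P_C(v_n-\lambda Av_n),\qquad b_n=v_n-u_n-\lambda(Av_n-Au_n),\qquad w_n=v_n-\gamma_nb_n.$$

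Here $\gamma_n=\langle v_n-u_n,b_n\rangle/\|b_n\|^2$, with $\gamma_n=0$ if $b_n=0$. The next iterate is

$$x_{n+1}=(1-\theta_n-\alpha_n)v_n+\theta_nw_n.$$

**Remark 3.3.**

- If $z_n=Tx_n$, then $v_n=x_n$ for every value of $\tau_n$. We may therefore take $\tau_n=\epsilon$ at these indices without changing any iterate, and we do so below.
- If $z_n\ne Tx_n$, the denominator in Step 2 is nonzero. Indeed, Lemma 4.1(i) gives $\langle x_n-q,T^*(Tx_n-z_n)\rangle\ge\|Tx_n-z_n\|^2>0$ for $q\in\Gamma$. The quotient is at least $\|T\|^{-2}$, so Step 2 can always be carried out if $2\epsilon\|T\|^2<1$. The proof does not use this last condition and applies to every sequence generated by the algorithm.

## 4. Convergence analysis

Steps 1 and 3 use the same construction, so we study it once. Let $K\subset H$ be nonempty, closed and convex, and let $F:H\to H$. For $x\in H$, put

$$y(x)=P_K(x-Fx),\qquad e(x)=x-y(x),\qquad r(x)=e(x)-\big(Fx-Fy(x)\big).$$

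Let $D(x)=D_{F,K}(x)$ be the orthogonal projection of $e(x)$ onto the span of $r(x)$. Thus $D(x)=\langle e(x),r(x)\rangle\, r(x)/\|r(x)\|^2$ if $r(x)\ne0$, and $D(x)=0$ otherwise.

**Lemma 4.1.** *Suppose that $F$ is monotone and $\kappa$-Lipschitz continuous with $\kappa<1$.*

(i) *If $q\in VI(F,K)$, then $\langle x-q,D(x)\rangle\ge\|D(x)\|^2$ for all $x\in H$.*

(ii) *If $\xi_k\rightharpoonup p$ and $D(\xi_k)\to0$, then $p\in VI(F,K)$.*

*Proof.* Lipschitz continuity gives

$$\|e(x)-r(x)\|\le\kappa\|e(x)\|,\qquad\text{and hence}\qquad\langle e(x),r(x)\rangle\ge(1-\kappa)\|e(x)\|^2.\tag{4.1}$$

Since $r(x)=\big[(x-Fx)-P_K(x-Fx)\big]+Fy(x)$, inequality (2.2) and the monotonicity of $F$ give

$$\langle r(x)-r(x'),\,y(x)-y(x')\rangle\ge0\qquad\forall x,x'\in H.\tag{4.2}$$

(i) By (2.1), $y(q)=q$ and $r(q)=0$. Thus (4.2) gives $\langle y(x)-q,r(x)\rangle\ge0$. By (4.1), $D(x)$ is a nonnegative multiple of $r(x)$. Therefore

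$$\langle x-q,D(x)\rangle\ge\langle e(x),D(x)\rangle=\|D(x)\|^2.$$

(ii) The point of the span of $r(x)$ nearest to $e(x)$ is $D(x)$, so (4.1) gives $\|e(x)-D(x)\|\le\kappa\|e(x)\|$. Hence $(1-\kappa)\|e(x)\|\le\|D(x)\|$. It follows that $e(\xi_k)\to0$, and then that $r(\xi_k)\to0$ and $y(\xi_k)\rightharpoonup p$. Take $x=p$ and $x'=\xi_k$ in (4.2), and let $k\to\infty$. We obtain $\langle r(p),e(p)\rangle\le0$. So $e(p)=0$ by (4.1), and $p\in VI(F,K)$ by (2.1). □

The lemma applies to $(\mu f,Q)$ and to $(\lambda A,C)$, and the positive factors $\mu,\lambda$ do not change the solution sets. Put

$$d_n=Tx_n-z_n=D_{\mu f,Q}(Tx_n),\qquad g_n=v_n-w_n=D_{\lambda A,C}(v_n),\qquad\sigma_n=\frac{\theta_n}{1-\alpha_n}.$$

Algorithm 3.2 then reads

$$v_n=x_n-\tau_nT^*d_n,\qquad t_n:=v_n-\sigma_ng_n,\qquad x_{n+1}=(1-\alpha_n)t_n.$$

Step 2 gives $\tau_n\|T^*d_n\|^2\le\|d_n\|^2$, and Assumption 3.1(d) gives $a<\sigma_n<1$. Thus, with the convention of Remark 3.3,

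$$\tau_n\ge\epsilon,\qquad\sigma_n\ge a,\qquad\|x_n-v_n\|^2\le\tau_n\|d_n\|^2,\qquad\|v_n-t_n\|^2\le\sigma_n\|g_n\|^2.\tag{4.3}$$

**Lemma 4.2.** *Under Assumption 3.1, let $\Delta_n:=\tau_n\|d_n\|^2+\sigma_n\|g_n\|^2$.*

(i) *For all $q\in\Gamma$ and $n\ge1$, we have $\|t_n-q\|^2\le\|x_n-q\|^2-\Delta_n$.*

(ii) *If $t_{n_k}\rightharpoonup p$ and $\Delta_{n_k}\to0$, then $p\in\Gamma$.*

*Proof.* (i) By Lemma 4.1(i) and (4.3),

$$\begin{aligned}
\|v_n-q\|^2-\|x_n-q\|^2&=\|x_n-v_n\|^2-2\tau_n\langle Tx_n-Tq,d_n\rangle\le-\tau_n\|d_n\|^2,\\
\|t_n-q\|^2-\|v_n-q\|^2&=\|v_n-t_n\|^2-2\sigma_n\langle v_n-q,g_n\rangle\le-\sigma_n\|g_n\|^2.
\end{aligned}$$

Add the two lines.

(ii) By (4.3), the vectors $d_n$, $g_n$, $x_n-v_n$ and $v_n-t_n$ tend to zero along $\{n_k\}$. Hence $v_{n_k}\rightharpoonup p$ and $Tx_{n_k}\rightharpoonup Tp$. Lemma 4.1(ii) now gives $p\in VI(A,C)$ and $Tp\in VI(f,Q)$. □

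We can now prove the main theorem of [8].

**Theorem 4.3.** *Suppose that Assumption 3.1 holds, that $\alpha_n\to0$, and that $\sum_{n=1}^\infty\alpha_n=\infty$. Then every sequence $\{x_n\}$ generated by Algorithm 3.2 converges strongly to a point $p\in\Gamma$, and $p$ is the unique point of minimum norm in $\Gamma$.*

*Proof.* Define

$$E_n:=(1-\alpha_n)\Big(\|t_n\|^2+\frac{\Delta_n}{\alpha_n}\Big),\qquad\ell:=\liminf_{n\to\infty}E_n\in[0,\infty].$$

For every $q\in\Gamma$, identity (2.3) and Lemma 4.2(i) give

$$\|x_{n+1}-q\|^2\le(1-\alpha_n)\|x_n-q\|^2+\alpha_n\big(\|q\|^2-E_n\big).$$

Hence, by Lemma 2.1,

$$0\le\limsup_{n\to\infty}\|x_n-q\|^2\le\|q\|^2-\ell\qquad\forall q\in\Gamma.\tag{4.4}$$

Since $\Gamma\ne\emptyset$, this shows that $\ell$ is finite.

Choose a subsequence with $E_{n_k}\to\ell$. Since $\alpha_n\to0$, the definition of $E_n$ gives $\limsup_k\|t_{n_k}\|^2\le\ell$ and $\Delta_{n_k}\to0$. Passing to a further subsequence, we may assume that $t_{n_k}\rightharpoonup p$. Then $\|p\|^2\le\ell$, and $p\in\Gamma$ by Lemma 4.2(ii).

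Taking $q=p$ in (4.4) gives $x_n\to p$. For arbitrary $q\in\Gamma$, (4.4) now gives $\|p-q\|^2\le\|q\|^2-\|p\|^2$. Thus $\|q\|>\|p\|$ unless $q=p$. □

**Remark 4.4.** The quantity $E_n$ can be read as a penalized objective for minimizing $\|q\|^2$ over $\Gamma$, with penalty $\Delta_n$ and weight $1/\alpha_n$. A bound on $E_n$ along one subsequence gives both weak compactness and vanishing residuals. This is why no prior bound on $\{x_n\}$ and no estimate of $\|x_{n+1}-x_n\|$ are needed.

**Remark 4.5.** Lemmas 4.1 and 4.2 express known properties, and we claim only their short derivation. Lemma 4.1(i) is the basic inequality of projection and contraction methods [7, 12, 13]. Inequality (4.2) is the monotonicity of $F$ plus the normal cone of $K$, the viewpoint of forward–backward splitting with projection correction [5]. Testing it at the weak limit itself follows the usual proof of Browder's demiclosedness principle (see [2]), and here it replaces Minty's lemma. The first estimate in Lemma 4.2(i) is the standard one for extrapolated Landweber operators [3].

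## 5. An example

Numerical experiments with Algorithm 3.2 are reported in [8]. Here we show that its stepsizes can be unbounded, even in finite dimensions. The example is not part of the proof.

**Example 5.1.** Let $H_1=C=\mathbb R$, $H_2=\mathbb R^2$, $A=0$, $f=0$ and $Tx=(x,0)$. Let $Q$ be the closed unit disc centred at $(0,1)$, so that $\Gamma=\{0\}$. Take $x_1>0$, $\epsilon=1/4$, and any $\alpha_n,\theta_n$ as in Theorem 4.3. If $x_n>0$ and $\rho_n:=\sqrt{1+x_n^2}$, then

$$g_n=0,\qquad d_n=\Big(1-\frac1{\rho_n}\Big)(x_n,-1),\qquad\frac{\|d_n\|^2}{\|T^*d_n\|^2}=1+\frac1{x_n^2}.$$

The midpoint $\tau_n=\frac12(1+x_n^{-2})$ of the interval in Step 2 is admissible, and it gives

$$x_{n+1}=(1-\alpha_n)\Big(1-\frac{\rho_n}{2(1+\rho_n)}\Big)x_n\in\Big(0,\frac34x_n\Big).$$

Hence $x_n\to0$ and $\tau_n\to\infty$.

In [8, (4.21)–(4.22)], the limit $v_{n_k}-x_{n_k}\to0$ is deduced from $T^*d_{n_k}\to0$. When $\{\tau_n\}$ is unbounded, that deduction needs an additional argument. The estimate $\|x_n-v_n\|^2\le\tau_n\|d_n\|^2\le\Delta_n$ from (4.3) avoids the issue.

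## 6. Conclusion

We have proved the strong convergence theorem of Izuchukwu, Mebawondu and Mewomo under its original hypotheses. The only results used without proof are the characterization of the metric projection and basic facts about weak convergence. The monotonicity inequality (4.2) yields both required properties of the projection and contraction step. Inequality (4.4), together with one weakly convergent subsequence, then yields the minimum-norm solution and strong convergence to it.
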